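# Sharp Speedups from Quantum Samples in Infinite Horizon Average-Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the quantum reinforcement learning model of Ganguly, Xu and Aggarwal, each round gives the agent its next state together with one copy of a superposition over next states. We ask what these copies are worth by themselves, without access to the circuit that prepares them. For ergodic Markov Decision Processes (MDPs), we compare the best coefficient of $\log T$ in the regret with the classical optimum of Burnetas and Katehakis. Whenever the classical coefficient is nonzero, the copies divide it by a factor **strictly greater than $2$ and at most $6.4902\ldots$**, whatever the number of states and actions. Both constants are best possible. As instances become hard, with transition probabilities bounded away from zero, the factor tends to $\mathbf{3.9595\ldots}$. The two new constants are products of complete elliptic integrals and come from solving a free boundary problem exactly.

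## 1 Introduction

A quantum learner can access a distribution $p$ in two ways. It may run a circuit that prepares $\sum_i\sqrt{p_i}\,|i\rangle$, forwards and backwards, or it may only receive copies of that state, called quantum samples. Quadratic speedups in mean estimation rely on the first kind of access.

Both kinds appear in the study of average-reward Reinforcement Learning (RL) by Ganguly et al. (2025). Their environment emits one quantum sample of the transition law per round, and their agent stores these samples until an epoch ends. Their polylogarithmic regret bound, however, uses a mean estimator that calls the preparation unitary and its inverse. This leaves a basic question about the model: *by how much can the stored samples alone reduce regret?*

Simple arguments point in opposite directions. Measuring each sample in the standard basis doubles the classical data, and no measurement yields more Fisher information. This suggests a factor of exactly $2$. On the other hand, logarithmic regret is governed by relative entropy, which is infinite between distinct pure states. The usual lower bound therefore vanishes, and does not even exclude bounded regret.

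Neither suggestion is right. The agent has to rule out a continuum of alternatives at once. Measurement amplitudes are polynomials in the state, and potential theory limits how small a polynomial can be on a continuum. Our contributions are as follows.

1. We prove that the speedup in the optimal $\log T$ coefficient always lies in $(2,\,6.4902\ldots]$, and that neither endpoint can be improved (Theorem 1).
2. We prove that the speedup tends to $3.9595\ldots$ on hard instances, regardless of rewards, dynamics and dimension.
3. To obtain these results, we give an agent that attains the optimal coefficient on every instance, and a matching lower bound that allows unlimited quantum memory.

## 2 Related Work and Preliminaries

**Infinite Horizon Reinforcement Learning:** Lai and Robbins (1985) found the optimal coefficient of $\log T$ for bandits. Burnetas and Katehakis (1997) found it for ergodic MDPs with known supports, which is our benchmark. Our agent estimates first and then verifies, following Chernoff (1959) and Graves and Lai (1997).

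**Estimation and Testing from Quantum Samples:** Copies alone do not improve the worst-case order of mean estimation (Hamoudi, 2021, Section 6.3). Large-deviation exponents can nevertheless exceed the Fisher information prediction (Hayashi, 2002). Composite testing exponents have regularized formulas (Berta et al., 2021), and finite families of pure states are understood (Mosonyi et al., 2022). These results do not evaluate the exponent for the continuum needed here.

**Quantum Bandits:** With a reward oracle and its inverse, Liu et al. (2026) prove minimax regret $\Theta(K\log(1+T/K))$ for $K$ arms. Their lower bound applies a polynomial inequality to an interval of alternatives, and our converse shares that idea. The closest work on copies is Ng (2026), whose arms are arbitrary mixed states. There, measuring the reward observable is optimal among single-copy strategies, and collective strategies obey a relative entropy lower bound. In our model the alternatives are pure. Measuring the reward observable is then never optimal, and the relative entropy bound is zero. We know of no earlier sharp comparison of classical and quantum regret in this model.

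**Analytic Tools:** We use harmonic measure and the Riesz representation (Ransford, 1995). We also borrow three general ideas: weighted polynomial approximation (Saff and Totik, 1997), bounds from analytic discs (Poletsky, 1991), and the Schwarz function of a curve (Davis, 1974). Notation for elliptic functions follows Whittaker and Watson (1927).

**Definition 1.** For $c>1$ let $\tau=\operatorname{arccosh}c$. Let $k$ be the modulus with $\pi\mathbf K(k')/\mathbf K(k)=\tau$, where $k'=\sqrt{1-k^2}$ and $\mathbf K,\mathbf E$ are the complete elliptic integrals. Set
$$\kappa(c)=\frac2\pi\sqrt{c^2-1}\;\mathbf K(k)\,\mathbf E(k').$$

The nome is $c-\sqrt{c^2-1}$, and the theta series give these values.

| $c$ | $2\mathbf K(k)/\pi$ | $k'$ | $\mathbf E(k')$ | $\kappa(c)$ |
|---|---|---|---|---|
| 2 | 2.39080 | 0.09413 | 1.56731 | 6.4902 |
| 3 | 1.80870 | 0.23981 | 1.54796 | 7.9190 |

The only numerical fact used in the proofs is $\kappa(2)>6$.

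## 3 Problem Formulation

Consider an MDP with finitely many states and actions, rewards $r(s,a)\in[0,1]$, an unknown kernel $P$ and horizon $T$.

**Quantum samples:** After playing $a_t$ in $s_t$, the agent observes $s_{t+1}\sim P(\cdot|s_t,a_t)$. Independently, it receives one copy of $\sum_{s'}\sqrt{P(s'|s_t,a_t)}\,|s'\rangle$. It may store copies indefinitely and measure them jointly in any way.

**Assumption 1.** The support of each row $P(\cdot|s,a)$ is known, and every stationary policy induces an irreducible chain. We write $\mathcal P$ for the set of kernels with exactly these supports. The set of all positive kernels is an example.

**Assumption 2.** The agent knows $r$ and $T$.

**Regret formulation:** Let $\Gamma$ be the optimal gain and $h$ the optimal bias, normalized at a fixed state. Define
$$g_{s,a}(s')=r(s,a)+h(s')-h(s)-\Gamma,\qquad \Delta(s,a)=-P(\cdot|s,a)\cdot g_{s,a}\ge0 .$$
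We use the following standard consequences of Assumption 1 (see Puterman, 1994).

- Every state has an action with zero gap $\Delta$, and a stationary policy is optimal exactly when it uses only such actions.
- $(\Gamma,h)$ is locally Lipschitz in $P$. Indeed, policies optimal near $P$ are optimal at $P$, where they share the same gain and bias.
- Expected hitting times are bounded uniformly over all strategies.

If $N_T(s,a)$ counts visits, telescoping $h$ gives
$$\mathcal R_T:=T\Gamma-\mathbb E\sum_{t<T}r(s_t,a_t)=\sum_{s,a}\Delta(s,a)\,\mathbb E N_T(s,a)+O(1).\tag{1}$$
An agent is *uniformly good* if $\mathcal R_T=o(T^\alpha)$ for every $P\in\mathcal P$ and $\alpha>0$.

**Information in one visit:** Let $p>0$ be a distribution on $d$ points and let $g\in\mathbb R^d$ satisfy $p\cdot g<0$. Let $\Lambda(g)$ be the set of distributions $q$ with $q\cdot g\ge0$. Let $\Lambda^\circ(g)$ be the subset with $q>0$ and $q\cdot g>0$. We call $(p,g)$ *critical* if $\max_i g_i>0$. Write $D$ for Kullback–Leibler divergence and $\sqrt q=(\sqrt{q_i})_i$.

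A homogeneous polynomial $f$ on $\mathbb C^d$ of degree $m\ge1$ is *normalized* if $|f|\le1$ on the unit sphere. Put $u_f=\frac2m\log|f|$, so that $u_f(z)\le\log\|z\|^2$. A normalized $f$ *peaks at $p$* if $u_f(\sqrt p)=0$. Define
$$I_{\rm c}(p,g)=\min_{q\in\Lambda(g)}D(p\|q),\qquad I_{\rm q}(p,g)=\sup_{f\text{ peaks at }p}\ \min_{q\in\Lambda(g)}\big[D(p\|q)-u_f(\sqrt q)\big].$$
Both are infinite if $(p,g)$ is not critical. Restricting each row to its support, set
$$C_\bullet(P)=\sum_{\Delta(s,a)>0}\frac{\Delta(s,a)}{I_\bullet\big(P(\cdot|s,a),\,g_{s,a}\big)},\qquad\bullet\in\{{\rm c},{\rm q}\}.$$
Burnetas and Katehakis (1997) show that uniformly good classical agents have $\liminf\mathcal R_T/\log T\ge C_{\rm c}(P)$, and that equality is attainable.

## 4 Algorithmic Framework

To abandon an action, the agent must certify, with error probability about $1/T$, that its row lies outside $\Lambda(g)$. A *test on $n$ visits* reads the classical successors $x\in[d]^n$ and applies an effect $0\le M_x\le I$ to the $n$ copies. If the row is $q$, it accepts with probability
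$$A_n(q)=\sum_x q^{\otimes n}(x)\,\big\langle\sqrt q^{\otimes n},M_x\sqrt q^{\otimes n}\big\rangle .$$

**Details on the certifiers:** A *certifier* consists of an open set $V$ of pairs $(p,g)$, a rate $E>0$, a constant $B\ge1$, and a test for each $n$, such that for all $(p,g)\in V$,
$$A_n(p)\ge1-Be^{-n/B},\qquad A_n(q)\le Be^{-nE}\ \text{ for all }q\in\Lambda(g).\tag{2}$$
By Lemma 2 below, the domains of certifiers of rate $E$ cover $\{I_{\rm q}>E\}$. For each $d$ and rational $E$ choose a countable subcover, and enumerate all the chosen certifiers. Number $j$ is *available* if $j,B_j,E_j,1/E_j\le\log\log T$.

To *sample* $(s,a)$ means to play $a$ whenever the state is $s$, until enough fresh visits have been made. Kernel estimates use the classical successors, with add-one smoothing on the support.

**Algorithm 1 (Q-Certify).** Put $L=\log T$ and $\rho=L^{-1/8}$.

1. Sample every pair $\lceil\sqrt L\rceil$ times, obtaining rows $\hat p_{s,a}$. Let $\hat O$ be the set of pairs whose estimated gap is at most $\rho$.
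2. Playing only pairs in $\hat O$, sample each of them $\lceil L^2\rceil$ times. Solve the estimated MDP restricted to $\hat O$ to get a policy $\hat\pi$. Use its gain and bias to form $\hat g_{s,a}$ for all pairs.
3. For each $(s,a)\notin\hat O$, take an available certifier of largest rate whose domain contains the sup-norm $\rho$-ball around $(\hat p_{s,a},\hat g_{s,a})$. Sample the pair $\lceil\log(BT)/E\rceil$ times, following $\hat\pi$ at other states, and run the test.
4. If all these certifiers exist and accept, follow $\hat\pi$ until time $T$. Otherwise, sample every pair $\lceil L^2\rceil$ times and follow an optimal policy of the resulting estimate.

We make no claim about computational efficiency.

## 5 Theoretical Results

We first connect $I_{\rm q}$ to regret, and then compare it with $I_{\rm c}$. The first lemma allows polynomials that peak only in the limit.

**Lemma 1.** Let $(p,g)$ be critical and let $f_n$ be normalized, with $u_{f_n}(\sqrt p)\to0$. Suppose $\limsup_n u_{f_n}(\sqrt q)\le D(p\|q)-E$ for each $q\in\Lambda^\circ(g)$. Then $I_{\rm q}(p,g)\ge E$.

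*Proof.* See Appendix A.

**Lemma 2.** If $0<E<I_{\rm q}(p,g)$, then some certifier of rate $E$ has $(p,g)$ in its domain.

*Proof.* See Appendix B.

**Lemma 3 (Optimal regret).** For every $P\in\mathcal P$, every uniformly good agent has $\liminf\mathcal R_T/\log T\ge C_{\rm q}(P)$, and Q-Certify has $\mathcal R_T/\log T\to C_{\rm q}(P)$.

*Proof.* See Appendix C.

**Upper bounds from analytic curves:** Fix $\tau>0$ and let $\Sigma=\{0\le\operatorname{Im}t\le\tau\}$. Define a measure $\nu$ on $\partial\Sigma$ by the densities
$$\frac{\pi}{4\tau}\operatorname{sech}^2\frac{\pi x}{2\tau}\ \text{ at }x\in\mathbb R,\qquad\frac{\pi}{4\tau}\operatorname{csch}^2\frac{\pi x}{2\tau}\ \text{ at }x+i\tau .$$
Then $\nu(\mathbb R)=1$. For positive numbers put $\ell(p,q)=p\log(p/q)+q-p$.

**Lemma 4.** Let $z_1,\dots,z_d$ be bounded on $\Sigma$ and holomorphic near it, with $z_j(i\tau)=\sqrt{p_j}$. Suppose that on $\mathbb R$ all $z_j$ are positive and $\sum_jg_jz_j^2\ge0$. Then $I_{\rm q}(p,g)\le\sum_jJ_j$, where
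$$J_j=\int_{\partial\Sigma}|z_j-\sqrt{p_j}|^2\,d\nu+\int_{\mathbb R}\ell(p_j,z_j^2)\,d\nu .$$

*Proof.* See Appendix D.

The next lemma solves the planar problem behind the constants. Part (a) will supply polynomials, and part (b) the matching curves.

**Lemma 5 (Slit problem).** Let $c>1$ and $\tau=\operatorname{arccosh}c$.

(a) There is a continuous subharmonic $U$ on $\mathbb C$ such that $U(0)=0$, $U(\xi)\le|\xi|^2$ with equality outside a bounded set, and $cx^2-U(x)\ge\kappa(c)$ for all real $x\ge1$.

(b) There is $\phi_c$, bounded on $\Sigma$ and holomorphic near it, such that $\phi_c(i\tau)=0$, $\phi_c\ge1$ on $\mathbb R$, and
$$\int_{\partial\Sigma}|\phi_c|^2\,d\nu+(c-1)\int_{\mathbb R}\phi_c^2\,d\nu=\kappa(c).$$

*Proof.* See Appendix E.

**Lemma 6.** Every critical $(p,g)$ satisfies $2I_{\rm c}<I_{\rm q}\le\kappa(2)\,I_{\rm c}$.

*Proof.* See Appendix F.

**Lemma 7.** The ratio $I_{\rm q}/I_{\rm c}$ of critical pairs has the following limits.

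(a) It tends to $\kappa(3)/2$ if $(p,g)\to(\bar p,\bar g)$ with $\bar p>0$, $\bar g\ne0$ and $\bar p\cdot\bar g=0$.

(b) It tends to $\kappa(2)$ if $p=(1-\mu^2,\mu^2)$, $g=(-\mu,1-\mu)$ and $\mu\to0$.

(c) It tends to $2$ if $p=(\frac12,\frac12)$, $g=(-\mu,1-\mu)$ and $\mu\to1$.

*Proof.* See Appendix G.

**Theorem 1.** Under Assumptions 1 and 2, the optimal coefficient of $\log T$ with quantum samples is $C_{\rm q}(P)$. It is zero exactly when $C_{\rm c}(P)$ is zero. Otherwise
$$2<\frac{C_{\rm c}(P)}{C_{\rm q}(P)}\le\kappa(2)=6.4902\ldots$$
Neither constant can be improved, even with two states and two actions. Moreover, if $P_n$ stays in a compact subset of $\mathcal P$ and $C_{\rm c}(P_n)\to\infty$, then
$$\frac{C_{\rm c}(P_n)}{C_{\rm q}(P_n)}\longrightarrow\frac{\kappa(3)}2=3.9595\ldots$$

*Proof.* Optimality is Lemma 3. Only critical pairs contribute to either coefficient, and $C_{\rm c}/C_{\rm q}$ is the average of $I_{\rm q}/I_{\rm c}$ over them with weights $\Delta/I_{\rm q}$. Lemma 6 gives the bounds.

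For sharpness, take states $\{1,2\}$ with reward $\mathbf 1[s=2]$. From either state, one action leads to state 2 with probability $\mu$, and the other with probability $\theta<\mu$. Then $\Gamma=\mu$ and $h=\mathbf 1[s=2]$. Both suboptimal pairs have $p=(1-\theta,\theta)$ and $g=(-\mu,1-\mu)$, so Lemma 7(b) and (c) apply.

For the limit, pass to a subsequence on which the set of critical pairs is fixed and each $(p,g/\|g\|_\infty)$ converges. Rescaling $g$ changes neither $I_{\rm c}$ nor $I_{\rm q}$. So if $\Delta/\|g\|_\infty\to0$, Lemma 7(a) applies to the pair. Otherwise Pinsker's inequality gives $\Delta/I_{\rm c}\le2\|g\|_\infty^2/\Delta=O(1)$, and the pair's relative weight tends to zero. ∎

**Remark 1.** Worst-case regret is a separate matter. In the example above take $\mu=\frac12$ and $\theta=\frac12\pm\frac1{4\sqrt T}$. The data from $T$ visits have root fidelity $(1-\frac1{4T})^T\ge\frac34$, so the usual two-point argument gives regret $\Omega(\sqrt T)$. The gap-independent bound of Ganguly et al. (2025) therefore needs oracle calls, and cannot be obtained from the stored copies alone.

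## 6 Conclusions

In regret minimization for ergodic MDPs, a visit that comes with a quantum sample is worth more than two classical visits and at most $6.4902\ldots$ of them. The upper limit is approached when the agent must rule out a rare good transition. Our results are asymptotic. Finite-time bounds, efficient measurements, and the corresponding constants for agents without quantum memory remain open.

## Impact Statement

This work is theoretical. It may help in judging which form of quantum access a claimed speedup requires.

## References

- Berta, M., Brandão, F., and Hirche, C. (2021). On composite quantum hypothesis testing. arXiv:1709.07268.
- Burnetas, A. and Katehakis, M. (1997). Optimal adaptive policies for Markov decision processes. *Math. Oper. Res.* 22.
- Chernoff, H. (1959). Sequential design of experiments. *Ann. Math. Statist.* 30.
- Davis, P. (1974). *The Schwarz Function and Its Applications.*
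- Ganguly, B., Xu, Y., and Aggarwal, V. (2025). Quantum speedups in regret analysis of infinite horizon average-reward Markov decision processes. *ICML*. arXiv:2310.11684.
- Graves, T. and Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* 35.
- Hamoudi, Y. (2021). Quantum sub-Gaussian mean estimator. arXiv:2108.12172.
- Hayashi, M. (2002). Two quantum analogues of Fisher information from a large deviation viewpoint of quantum estimation. arXiv:quant-ph/0202003.
- Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6.
- Liu, M., Li, Z., and Lui, J. C. S. (2026). Quantum multi-armed bandits and linear bandits: lower bounds and algorithms. arXiv:2608.14319.
- Mosonyi, M., Szilágyi, Z., and Weiner, M. (2022). On the error exponents of binary state discrimination with composite hypotheses. arXiv:2011.04645.
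- Ng, S. H. (2026). The single-copy quantum bandit is classical: an exact spectral collapse. arXiv:2609.40339.
- Poletsky, E. (1991). Plurisubharmonic functions as solutions of variational problems. *Proc. Sympos. Pure Math.* 52.
- Puterman, M. (1994). *Markov Decision Processes.*
- Ransford, T. (1995). *Potential Theory in the Complex Plane.*
- Saff, E. and Totik, V. (1997). *Logarithmic Potentials with External Fields.*
- Whittaker, E. and Watson, G. (1927). *A Course of Modern Analysis*, Chapters 21–22.

## Appendix A: Proof of Lemma 1

Write $u_n=u_{f_n}$ and $\Phi(q)=\max\{E-D(p\|q),0\}$. The function $\Phi$ is continuous on the simplex. Since $u_n\le0$ on the sphere, $\limsup u_n(\sqrt q)\le-\Phi(q)$ on $\Lambda^\circ(g)$.

**Step 1: the bound is locally uniform.** We claim that for $q\in\Lambda(g)$ and unit vectors $z_n\to\sqrt q$,
$$\limsup u_n(z_n)\le-\Phi(q).\tag{3}$$
We may assume $\Phi(q)>0$, so that $x=\sqrt q$ has positive entries. Fix $\eta>0$. Let $S_j=(x_j,x_j+r)$ if $g_j\ge0$, and $S_j=(x_j-r,x_j)$ otherwise. For small $r$, every point of $\prod S_j$ is a positive multiple of some $\sqrt{q'}$ with $q'\in\Lambda^\circ(g)$. Shrinking $r$, we get $\limsup u_n\le\eta-\Phi(q)$ on $\prod S_j$, and $u_n\le\eta$ on the closed polydisc of radius $r$ about $x$.

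Slit the $j$th disc along $S_j$, and let $\omega_j$ be harmonic measure at $z_j$ in the slit disc. Subharmonicity in each variable and Fatou's lemma give
$$\limsup u_n(z)\le\eta-\Phi(q)\prod_j\omega_j(S_j).$$
The tip of a slit is a regular boundary point, so the product tends to $1$ as $z\to x$. Hence $\limsup u_n\le2\eta-\Phi(q)$ almost everywhere in some ball $B(x,2\delta)$. By bounded convergence, the integral of $(u_n+\Phi(q)-2\eta)_+$ over that ball tends to zero. The submean inequality then gives $u_n\le3\eta-\Phi(q)$ on $B(x,\delta)$ for large $n$. This proves (3).

**Step 2: moving the peak.** Fix a rational $\beta\in(0,1)$. The function
$$v_n=(1-\beta)u_n+\beta\log|\langle\sqrt p,z\rangle|^2$$
equals $u_f$ for a normalized $f$. Let $y_n$ maximize it on the sphere, with $\langle\sqrt p,y_n\rangle>0$. Both terms are nonpositive there and $v_n(\sqrt p)\to0$. Therefore $v_n(y_n)\to0$ and $y_n\to\sqrt p$.

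Choose unitaries $W_n\to I$ with $W_n\sqrt p=y_n$. Then $v_n\circ W_n-v_n(y_n)$ comes from a polynomial that peaks at $p$. By (3) and compactness, its value at $\sqrt q$ is at most $-(1-\beta)\Phi(q)+o(1)$, uniformly on $\Lambda(g)$. Thus $I_{\rm q}\ge(1-\beta)E$. Let $\beta\to0$. ∎

## Appendix B: Proof of Lemma 2

If $d=1$, always accept. Otherwise choose $E'>E$ and a peaking $f$ of degree $m$ with $D(p\|q)-u_f(\sqrt q)>E'$ on $\Lambda(g)$. By lower semicontinuity and compactness, this inequality also holds on $\Lambda(g')$ for all $g'$ near $g$. Fix a small rational $\beta\in(0,\frac12)$.

**Step 1: a measurement on one block.** We construct a projection on some number $n_0$ of copies whose pass probability $a(q)$ satisfies
$$a(p)>1-\beta,\qquad a(q)\le\tfrac14\exp\big(n_0[\beta+(1-\beta)u_f(\sqrt q)]\big)\ \text{ for all }q.\tag{4}$$
Use orthonormal coordinates $(z_0,w)$ in which $\sqrt p=(1,0)$, and take $f(1,0)=1$. From $|f(1,w)|^2\le(1+\|w\|^2)^m$ we get
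$$\log f(1,w)=m\,b(w)+O(\|w\|^3),$$
where $b$ is a quadratic form with $|b(w)|\le\|w\|^2/2$.

For a fixed polynomial $G$, and large $n$ with $(1-\beta)n/m$ an integer, put
$$F_n=z_0^{\beta n}\,f^{(1-\beta)n/m}\,G(\sqrt n\,w/z_0).$$
This is a homogeneous polynomial of degree $n$, so $F_n(z)=\langle v_n,z^{\otimes n}\rangle$ for a symmetric tensor $v_n$. The spherical average of $|z\rangle\langle z|^{\otimes n}$ is the normalized projection onto the symmetric subspace. Hence
$$\|v_n\|^2=\frac{(n+d-1)!}{n!\,\pi^{d-1}}\int\frac{|F_n(1,w)|^2\,dw}{(1+\|w\|^2)^{n+d}}\longrightarrow\big\|e^{(1-\beta)b}G\big\|_*^2,$$
where $\|H\|_*^2=\pi^{1-d}\int|H(y)|^2e^{-\|y\|^2}dy$. For the limit, substitute $w=y/\sqrt n$ and dominate by $|G(y)|^2(1+\|y\|^2/n)^{-\beta n}$, which decreases in $n$.

Let $X$ be the $\|\cdot\|_*$-closure of the polynomial multiples of $e^{(1-\beta)b}$. Suppose $X$ contains all polynomial multiples of $e^{tb}$, where $0\le t\le1-\beta$. For $0\le\eta\le\beta/2$, expand $e^{-\eta b}$ in its Taylor series. Since $2(t+\eta)|b(y)|\le(1-\beta/2)\|y\|^2$, dominated convergence shows that $X$ contains all polynomial multiples of $e^{(t-\eta)b}$. After finitely many steps, $1\in X$.

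Evaluation at $0$ is continuous on $X$, so we can choose $G$ with $|G(0)|^2>(1-\beta)\|e^{(1-\beta)b}G\|_*^2$. On the sphere, $|z_0^{\beta n}G(\sqrt n w/z_0)|$ is bounded by a polynomial in $n$. Projection onto $v_{n_0}$ therefore satisfies (4) for large $n_0$.

**Step 2: the test.** Given $n$ visits, measure $k=\lfloor n/n_0\rfloor$ blocks. Accept if at least $(1-\beta)k$ blocks pass and the classical empirical distribution $t$ satisfies $t\ge(1-\beta)p$ coordinatewise. Hoeffding's inequality gives the first bound in (2), uniformly near $p$.

For the second bound, every accepted $t$ has $D(t\|q)\ge(1-\beta)D(p\|q)-o_\beta(1)$, uniformly in $q$. Enough blocks pass with probability at most $2^ka(q)^{(1-\beta)k}$. By independence, the method of types and (4), for large $n$ and $q\in\Lambda(g')$,
$$A_n(q)\le(n+1)^d\exp\big(-n[(1-\beta)^3E'-o_\beta(1)]\big).$$
Take $\beta$ small and then $B$ large. ∎

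## Appendix C: Proof of Lemma 3

**Lower bound.** Fix a critical pair $(s,a)$ with data $(p,g)$. Let $E>I_{\rm q}(p,g)$ and $n=\lfloor(\log T)/E\rfloor$. By (1), it suffices to show that $\Pr(N_T(s,a)\le n)\to0$.

Let $P^q$ be $P$ with this row replaced by $q$, and let $A_n(q)$ be the probability of $N_T(s,a)\le n$ under $P^q$. This is the acceptance probability of a test on $n$ visits. The test simulates the agent and the other rows, and rejects if visit $n+1$ is requested.

Let $q\in\Lambda^\circ(g)$. Under $P^q$, playing $a$ at $s$ and $P$-optimally elsewhere has gain above $\Gamma$, while policies avoiding $(s,a)$ have gain at most $\Gamma$. So every other action at $s$ has a positive gap, and is played at most $T^{o(1)}$ times in expectation. Bounded hitting times imply that $s$ is visited $\Omega(T)$ times, except with exponentially small probability. Markov's inequality now gives
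$$A_n(q)\le T^{-1+o(1)}=e^{-n(E-o(1))}.$$

Suppose $A_n(p)\ge\alpha>0$ along a subsequence. Let $M_t$ be the average of the effects $M_x$ over strings $x$ of type $t$. By the law of large numbers, there are types $t_n\to p$ for which the normalized polynomial
$$f_n(z)=\langle\sqrt p^{\otimes n},M_{t_n}z^{\otimes n}\rangle$$
satisfies $f_n(\sqrt p)\ge\alpha/2$. For each $q\in\Lambda^\circ(g)$, Cauchy–Schwarz gives
$$|f_n(\sqrt q)|^2\le\langle\sqrt q^{\otimes n},M_{t_n}\sqrt q^{\otimes n}\rangle\le\frac{A_n(q)}{\Pr_q(\text{type }t_n)}\le e^{n(D(p\|q)-E+o(1))}.$$
Lemma 1 yields $I_{\rm q}\ge E$, a contradiction.

**Upper bound.** We bound the expected sum of gaps, letting all sampling finish even if it runs past $T$. Given the past, each sampling stage has expected length $O(L^2)$. Let $g^{\hat O}$ be formed from the true gain and bias of the MDP restricted to $\hat O$. Define two events.

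- $G_1$: every $\hat p_{s,a}$ is $\rho$-accurate, and $\hat O$ is the set of zero-gap pairs.
- $G_2$: $\hat\pi$ is optimal in the true restricted MDP, and $\|\hat g-g^{\hat O}\|_\infty\le\rho$.

There are finitely many possible sets $\hat O$. Hoeffding's inequality and the Lipschitz property therefore give $\Pr(G_1^c)\le e^{-\Omega(L^{1/4})}$ and $\Pr(G_2^c)\le e^{-\Omega(L^{7/4})}=o(1/T)$.

Step 1 costs $O(\sqrt L)$. Step 2 is free on $G_1$, so it costs $o(1)$.

For step 3, fix a rational $E_{s,a}<I_{\rm q}$ for each suboptimal pair. For large $T$, on $G_1\cap G_2$, a fixed certifier of that rate is available and contains the required ball. Following $\hat\pi$ is free on this event. So step 3 costs at most $(1+o(1))L\sum\Delta(s,a)/E_{s,a}$.

On $G_1\cap G_2$, each test rejects with probability at most $e^{-\Omega(L/\log^2L)}$, by (2). The fallback in step 4 thus occurs with probability $o(L^{-2})$, and it selects a suboptimal policy with probability $o(1/T)$. Its total cost is $o(1)$.

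Finally, suppose $G_2$ holds but $\hat\pi$ is suboptimal in the full MDP. Then the restricted gain and bias violate the full optimality equation. So some $(s,a)\notin\hat O$ has its true row in $\Lambda(g^{\hat O}_{s,a})$. Any certifier chosen for this pair has $(\hat p_{s,a},g^{\hat O}_{s,a})$ in its domain, and so accepts with probability at most $1/T$. Committing to $\hat\pi$ therefore costs $O(1)$. Let $E_{s,a}\uparrow I_{\rm q}$. ∎

## Appendix D: Proof of Lemma 4

Let $H$ be subharmonic inside $\Sigma$, upper semicontinuous and bounded above on $\Sigma$, and $O(|t-i\tau|^2)$ near $i\tau$. We first show that
$$\int_{\partial\Sigma}H\,d\nu\ge0,\quad\text{with equality if $H$ is also harmonic, continuous and bounded.}\tag{5}$$
The Poisson kernel at $i\sigma$, with $\theta=\pi\sigma/\tau$, is
$$\frac{\sin\theta}{2\tau\,(\cosh(\pi x/\tau)\mp\cos\theta)},$$
with the minus sign on the lower line. Divide the Poisson inequality for $H(i\sigma)$ by $(\sin\theta)/\pi$ and let $\sigma\uparrow\tau$. The left side tends to zero. The rescaled kernels tend to the density of $\nu$ and are eventually at most twice that density. Since $H_+$ is $\nu$-integrable, Fatou's lemma gives the inequality. Applying it to $\pm H$ gives the equality case.

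Now let $f$ peak at $p$, with $D(p\|q)-u_f(\sqrt q)\ge E$ on $\Lambda(g)$. Put $y=z-\sqrt p$ and
$$H=u_f(z)-2\operatorname{Re}\langle\sqrt p,y\rangle .$$
Since $u_f(z)\le\log\|z\|^2\le\|z\|^2-1$, we have $H\le\|y\|^2$. As a function of $y$, $H$ is smooth near $0$ and vanishes there, so this inequality forces $H=O(\|y\|^2)$. Thus (5) applies along the curve $z(t)$.

For real $t$, the distribution $q=(z_j^2/\|z\|^2)_j$ lies in $\Lambda(g)$, and $u_f(z)=\log\|z\|^2+u_f(\sqrt q)$. Using $\log\|z\|^2\le\|z\|^2-1$ twice,
$$H\le\|y\|^2+D(p\|q)-E\le\|y\|^2+\sum_j\ell(p_j,z_j^2)-E .$$
Integrating, with $\nu(\mathbb R)=1$, gives $E\le\sum_jJ_j$. ∎

## Appendix E: Proof of Lemma 5

**Step 1: a conformal map.** Write $\mathbf K=\mathbf K(k)$ and $s_j=\sinh^2(j\tau/2)$. By the product formula for $\operatorname{sn}$,
$$\phi(t):=\frac{2\mathbf K}{\pi}\,\frac{\sin(t/2)}{\operatorname{sn}(\mathbf Kt/\pi,k)}=\Psi\Big(\sin^2\frac t2\Big),\qquad\Psi(v)=\prod_{n\ge1}\frac{1+v/s_{2n-1}}{1+v/s_{2n}} .$$
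So $\phi$ is even, $2\pi$-periodic and holomorphic for $|\operatorname{Im}t|<2\tau$. It vanishes at $i\tau$ and satisfies $\phi\ge\phi(0)=1$ on $\mathbb R$.

The zeros and poles of $\Psi$ interlace, so $0<\arg\Psi<\pi$ in the upper half-plane. The Nevanlinna representation then gives
$$\frac{\Psi(v)-\Psi(v')}{v-v'}=b_0+\sum_{n\ge1}\frac{b_n}{(v+s_{2n})(v'+s_{2n})},\qquad b_0\ge0,\ b_n>0 .$$
Suppose $v,v'$ have real part above $-s_2$ and nonnegative imaginary part. The right side is positive if both are real, and has negative imaginary part otherwise. Since $\Psi$ commutes with conjugation and preserves the sign of the imaginary part, it is injective on $\operatorname{Re}v>-s_2$.

The map $t\mapsto\sin^2(t/2)$ takes the interior of $\Sigma/2\pi\mathbb Z$ conformally onto the inside of an ellipse with $[0,1]$ removed. The leftmost point of the ellipse is $-s_1>-s_2$. Hence $\phi$ maps this interior conformally onto $\Omega\setminus[1,b]$. Here $b=\Psi(1)$, and $\Omega$ is a bounded analytic Jordan domain, symmetric about $\mathbb R$, with $0\in\partial\Omega$. The rectangle $0<\operatorname{Re}t<\pi$ corresponds to the upper half of $\Omega$.

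**Step 2: the potential.** For $\xi=\phi(t)$ put $G(\xi)=\phi(t-2i\tau)$. The denominator of $\phi$ has period $2i\tau$, so
$$c\,\xi-G(\xi)=i\sinh\tau\,\cot(t/2)\;\xi .\tag{6}$$
On the upper line $t-2i\tau=\bar t$, so $G(\xi)=\bar\xi$ on $\partial\Omega$. The closed form $2\operatorname{Re}(G\,d\xi)$ therefore agrees with $d|\xi|^2$ there, and has zero period. Let $U$ be its primitive on $\Omega\setminus[1,b]$ that equals $|\xi|^2$ on $\partial\Omega$. Extend $U$ by $|\xi|^2$ outside $\Omega$. Then $U$ is symmetric about $\mathbb R$ and $C^1$ across $\partial\Omega$, and $U(0)=0$.

In the variable $t$, the form $G\,d\xi$ is holomorphic across $\mathbb R$, because $\phi'(0)=0$. For real $t$, (6) gives $\operatorname{Re}G=c\xi$. So $U$ extends continuously to the slit, and for some constant $E$,
$$U(x)=cx^2-E\qquad(1\le x\le b).$$

**Step 3: the inequalities.** Write $\xi=x+iy$. On the upper side of the slit, where $0<t<\pi$, (6) gives $U_y=-2\operatorname{Im}G>0$. So $U$ is subharmonic across the open slit. The endpoints are removable by continuity, and $U$ is subharmonic on $\mathbb C$.

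Next consider $\partial_y(|\xi|^2-U)=2\operatorname{Im}(\xi+G)$, which is harmonic on the rectangle. It is zero on the top and on the vertical sides, and nonpositive on the bottom. It is bounded above near $t=0$, where $G=-2i\sinh\tau/t+O(1)$. By the extended maximum principle it is nonpositive throughout. Moving upward from any point until reaching $\partial\Omega$ shows that $U\le|\xi|^2$.

For $x\in\Omega$ to the right of $b$ we have $t=\pi+i\sigma$, and (6) gives
$$(cx^2-U)'=2x\sinh\tau\tanh(\sigma/2)\ge0 .$$
Beyond $\Omega$ this derivative is $2(c-1)x>0$. Thus $cx^2-U\ge E$ on $[1,\infty)$.

**Step 4: the constant.** The segment $[0,1]$ is parametrized by
$$x(\sigma)=\phi(i\sigma)=\frac{2\mathbf K}\pi\sinh(\sigma/2)\operatorname{cs}(\mathbf K\sigma/\pi,k').$$
Integrating (6) from $x=0$ to $x=1$, and then integrating by parts,
$$\frac{E}{\sinh\tau}=\int_{\sigma=\tau}^{0}\coth\frac\sigma2\;d(x^2)=\lim_{\delta\downarrow0}\Big[\frac2\delta-\frac{2\mathbf K}\pi\int_{\mathbf K\delta/\pi}^{\mathbf K(k')}\operatorname{cs}^2(v,k')\,dv\Big].$$
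Since $(\operatorname{cs}\cdot\operatorname{dn})'=-\operatorname{cs}^2-\operatorname{dn}^2$, the last integral equals $\pi/(\mathbf K\delta)-\mathbf E(k')+o(1)$. Hence $E=\kappa(c)$, which proves (a).

Finally, $U\circ\phi$ is bounded, harmonic and $O(|t-i\tau|^2)$. It equals $|\phi|^2$ on the upper line and $c\phi^2-\kappa(c)$ on $\mathbb R$. The equality case of (5) proves (b) with $\phi_c=\phi$. ∎

## Appendix F: Proof of Lemma 6

By strict convexity, $I_{\rm c}$ has a unique minimizer $q^*$. The Lagrange conditions give $q_j^*=p_j/(1-\lambda g_j)$ with $\lambda>0$. Also $I_{\rm c}=\sum_j\ell(p_j,q_j^*)$.

**Upper bound.** Take $\tau=\operatorname{arccosh}2$. We choose $z_j$ so that, on $\mathbb R$, $z_j^2\ge q_j^*$ if $g_j\ge0$ and $z_j^2\le q_j^*$ otherwise. Then Lemma 4 applies, and it suffices to show that $J_j\le\kappa(2)\,\ell(p_j,q_j^*)$.

*Case $g_j\ge0$.* Put $a=\sqrt{q_j^*}-\sqrt{p_j}\ge0$ and $z_j=\sqrt{p_j}+a\phi_2$. For $x>0$, the ratio
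$$\frac{\ell(p_j,(\sqrt{p_j}+x)^2)}{x^2}=1+2\int_0^1\frac{s\,ds}{1+sx/\sqrt{p_j}}$$
is decreasing and at least $1$. Hence $a^2\le\ell(p_j,q^*_j)$, and $\ell(p_j,z_j^2)\le\phi_2^2\,\ell(p_j,q_j^*)$ on $\mathbb R$. Lemma 5(b) gives the required bound.

*Case $g_j<0$.* Put $\alpha=\log(p_j/q_j^*)>0$ and
$$z_j=\sqrt{p_j}\,e^{-\alpha\chi/2},\qquad\chi(t)=1+\tanh^2\frac{\pi t}{4\tau}.$$
The function $\chi$ is bounded on $\Sigma$, vanishes at $i\tau$, and is at least $1$ on $\mathbb R$. Let $\psi(x)=e^{-x}-1+x$. Then $\ell(p_j,q^*_j)=p_j\psi(\alpha)$, and
$$|e^{-\alpha\chi/2}-1|^2=\psi(\alpha\operatorname{Re}\chi)-2\operatorname{Re}\psi(\alpha\chi/2).$$
The last term has $\nu$-integral zero by (5). Moreover $\psi(s\alpha)\le\max(s,s^2)\psi(\alpha)$ for $s\ge0$, because $\psi$ is convex and $\psi(x)/x^2$ decreases.

Substitute $\zeta=\tanh(\pi t/2\tau)$, so that $d\nu=|d\zeta|/2$. The lower line becomes $|\zeta|<1$, where $\chi=2/(1+\sqrt{1-\zeta^2})$. The upper line becomes $|\zeta|>1$, where $\operatorname{Re}\chi=2/\zeta^2$. Therefore
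$$\frac{J_j}{\ell(p_j,q^*_j)}\le2\int_0^1\frac{4\,d\zeta}{(1+\sqrt{1-\zeta^2})^2}+\int_1^\infty\Big(\frac2{\zeta^2}+\frac4{\zeta^4}\Big)d\zeta=\frac83+\frac{10}3=6<\kappa(2).$$

**Strict lower bound.** Relabel so that $g_1\ne g_2$. Put
$$\zeta=\frac{z_1\sqrt{p_2}}{z_2\sqrt{p_1}},\qquad W=\zeta+\zeta^{-1}-2,\qquad R=1-\gamma W^2 .$$
At $\sqrt{q^*}$, $\zeta$ is positive and different from $1$. So we can fix $\gamma\in(0,\frac1{16})$ with $0<R(\sqrt{q^*})<1$.

Let $x=\log|\zeta|$. For small $x$ we have $\operatorname{Im}W=O(x)$ and $|\operatorname{Re}W|\le4+o(1)$. As $|R|^2$ is a polynomial that is even in $\operatorname{Im}W$,
$$|R|^2=\big(1-\gamma(\operatorname{Re}W)^2\big)^2+O(x^2)\le1+O(x^2).$$
For all $x$, $\log|R|^2\le O(1+|x|)$.

For unit $z$, write $D_z=\sum_jp_j\log(p_j/|z_j|^2)=\sum_jp_j\psi\big(\log(p_j/|z_j|^2)\big)$. One of the first two logarithms has absolute value at least $|x|$, so $D_z=\Omega(\min(x^2,|x|))$. Hence $\log|R|^2\le C D_z$ for a constant $C$.

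Take a rational $\delta>0$ with $C\delta\le1$ and $2\delta<\min_jp_j$. When $\delta n$ is an integer,
$$f_n=R^{\delta n}\prod_jz_j^{\lceil np_j\rceil}p_j^{-np_j/2}$$
is a normalized polynomial. For $q>0$, $u_{f_n}(\sqrt q)\to-D(p\|q)+\delta\log|R(\sqrt q)|^2$, and this limit is zero at $q=p$. Lemma 1 gives
$$I_{\rm q}\ge\inf_{q\in\Lambda^\circ(g)}\big[2D(p\|q)-\delta\log|R(\sqrt q)|^2\big].$$
On a fixed small neighborhood of $q^*$, the bracket is at least $2I_{\rm c}+\Omega(\delta)$. Outside it, $D(p\|q)\ge I_{\rm c}+\eta$ for some fixed $\eta>0$, so the bracket is at least $(2-C\delta)(I_{\rm c}+\eta)$. For small $\delta$ both bounds exceed $2I_{\rm c}$. ∎

## Appendix G: Proof of Lemma 7

For a distribution $q$, define the real vector $w\perp\sqrt p$ by $\sqrt q=(\sqrt p+w)/\sqrt{1+\|w\|^2}$.

**A transfer principle.** Fix $c>1$. Consider critical pairs $(p,g)$ together with scales $\epsilon\to0$ and real unit vectors $e\perp\sqrt p$. Suppose that, uniformly over $q\in\Lambda(g)$ with $D(p\|q)\le\kappa(c)\epsilon^2$,
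$$\langle e,w\rangle\ge(1-o(1))\,\epsilon,\qquad D(p\|q)\ge(c-1-o(1))\,\|w\|^2 .\tag{7}$$
We show that $I_{\rm q}\ge(\kappa(c)-o(1))\,\epsilon^2$.

Take $U$ from Lemma 5(a), and $R$ such that $U=|\xi|^2$ for $|\xi|\ge R/2$. Let $\tilde U$ equal $U$ for $|\xi|\le R$, and $R^2+R^2\log(|\xi|^2/R^2)$ outside. Then $\tilde U$ is subharmonic and $\tilde U\le U$. Fix $\eta\in(0,1)$ and put
$$u(\xi)=(1-\eta)\,\epsilon^2\,\tilde U(\xi/\epsilon).$$
Once $(1-\eta)(1+\epsilon^2R^2)\le1$, we have $(1-\eta)\min(1,\epsilon^2R^2/s)\le1/(1+s)$ for all $s>0$. Integrating in $s=|\xi|^2$ gives $u(\xi)\le\log(1+|\xi|^2)$.

By the Riesz representation and $u(0)=0$,
$$u(\xi)=\int\log|1-\xi/\zeta|^2\,m(d\zeta),$$
where $m$ has compact support and mass $m_0=(1-\eta)\epsilon^2R^2<1$. By the strong law of large numbers, there are nonzero points $\zeta_j$ in its support such that the empirical measures converge to $m/m_0$ and the averages of $\log|\zeta_j|$ converge to the corresponding mean. Put $p_n(\xi)=\prod_{j\le m_0n}(1-\xi/\zeta_j)$.

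Upper semicontinuity of the logarithm gives $\limsup\frac2n\log|p_n(\xi_n)|\le u(\xi)$ whenever $\xi_n\to\xi$. For large $\xi$, $\frac2n\log|p_n|\le m_0\log|\xi|^2+O(1)$. Together these yield
$$\sup_\xi\Big[\tfrac2n\log|p_n(\xi)|-\log(1+|\xi|^2)\Big]\to0 .$$
With $z_0=\langle\sqrt p,z\rangle$, the homogeneous polynomial $z_0^n\,p_n(\langle e,z\rangle/z_0)$ therefore has maximum $e^{o(n)}$ on the sphere. Normalize it to get $f_n$. Then $u_{f_n}(\sqrt p)\to0$, and
$$\limsup_n u_{f_n}(\sqrt q)\le u(\langle e,w\rangle)-\log(1+\|w\|^2).$$

For $q$ as in (7), $\|w\|=O(\epsilon)$. So $x=\langle e,w\rangle/\epsilon$ is bounded and at least $1-o(1)$, and
$$D(p\|q)-\limsup_n u_{f_n}(\sqrt q)\ge\epsilon^2\big[cx^2-(1-\eta)U(x)-o(1)\big]\ge\epsilon^2\big[(1-\eta)\kappa(c)-o(1)\big].$$
For the remaining $q\in\Lambda(g)$, the final bound holds because $u_{f_n}\le0$. Apply Lemma 1 for each $\epsilon$, let $\epsilon\to0$, and then let $\eta\to0$.

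**Part (a).** Let $\Delta=-p\cdot g$ and $\sigma^2=\operatorname{Var}_p(g)$, which stays bounded away from zero. Put $\epsilon=\Delta/(2\sigma)$ and $e_j=\sqrt{p_j}\,(g_j+\Delta)/\sigma$. Taylor expansion gives
$$D(p\|q)=2\|w\|^2+O(\|w\|^3),\qquad(1+\|w\|^2)\,q\cdot g=2\sigma\big(\langle e,w\rangle-\epsilon\big)+O(\|w\|^2).$$
Hence $I_{\rm c}\sim2\epsilon^2$, and (7) holds with $c=3$. This gives the lower bound $\kappa(3)/2-o(1)$ on the ratio.

For the upper bound, let $a=\sqrt{q^*}-\sqrt p$, which tends to zero. The curve $z=\sqrt p+a\phi_3$ is eventually positive on $\mathbb R$. Since $a_j$ has the sign of $g_j$, it satisfies the hypotheses of Lemma 4. As $x\to0$, $\ell(p_j,(\sqrt{p_j}+x)^2)=(2+o(1))x^2$. So $I_{\rm c}\sim2\|a\|^2$, while Lemma 5(b) gives $I_{\rm q}\le(\kappa(3)+o(1))\|a\|^2$.

**Part (b).** Here $I_{\rm c}=\mu^2\log\mu+(1-\mu^2)\log(1+\mu)\sim\mu$. Take $\epsilon=\sqrt\mu$ and $e=(-\mu,\sqrt{1-\mu^2})$. On $\Lambda(g)$,
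$$\langle e,w\rangle\ge\tan(\arcsin\sqrt\mu-\arcsin\mu)\sim\epsilon .$$
Jensen's inequality gives $D(p\|q)\ge-2\log\langle\sqrt p,\sqrt q\rangle=\log(1+\|w\|^2)$. So (7) holds with $c=2$, and the ratio is at least $\kappa(2)-o(1)$. Lemma 6 gives the matching upper bound.

**Part (c).** Let $\alpha=\log\frac1{1-\mu}\to\infty$. Then $q^*=(e^{-\alpha},\mu)$ and $I_{\rm c}=\alpha/2+O(1)$. Choose $\tau$ and $z_2$ as in Appendix F, so that $J_2=O(1)$. Put
$$z_1(t)=e^{-\alpha/2}\,\frac{2+\cos\omega t}3,$$
with $\omega>0$ determined by $z_1(i\tau)=1/\sqrt2$. Then $\omega\tau=\alpha/2+O(1)$.

On $\mathbb R$ we have $e^{-\alpha}/9\le z_1^2\le e^{-\alpha}$, so this line contributes $\alpha/2+O(1)$ to $J_1$. On the upper line, $|z_1-1/\sqrt2|^2\le\frac12|e^{i\omega x}-1|^2$, and the density of $\nu$ is at most $\tau/(\pi x^2)$. Since $\int|e^{i\omega x}-1|^2x^{-2}dx=2\pi\omega$, that line contributes at most $\omega\tau$.

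Lemma 4 gives $I_{\rm q}\le\alpha+O(1)=2I_{\rm c}+O(1)$. Together with Lemma 6, this proves (c). ∎
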